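# SELLING A STOCK AT THE ULTIMATE MAXIMUM WITHOUT KNOWING ITS DRIFT

Claude

*Autonomous unpublished manuscript*

Let $Z=(Z_t)_{0\le t\le T}$ be a geometric Brownian motion with known volatility $\sigma>0$ and unknown drift $\mu\in\mathbb R$, observed from time $0$, and let $M$ be its running maximum. Writing $V_1$ and $V_2$ for the optimal values of $\mathsf E(M_T/Z_\tau)$ and $\mathsf E(Z_\tau/M_T)$ when $\mu$ is known, we study the minimax problems

$$R_1=\inf_\tau\sup_{\mu}\frac{\mathsf E(M_T/Z_\tau)}{V_1}\quad\text{and}\quad R_2=\sup_\tau\inf_{\mu}\frac{\mathsf E(Z_\tau/M_T)}{V_2}$$

over randomized stopping times $\tau\le T$. We prove that $R_1\ge e^{\sigma^2T/2}$, with equality if and only if $\sigma^2T\ge\log4$. In that case it is minimax to sell when the price first falls to $Z_0e^{-\sigma^2T/2}$. In the second problem a fair coin, choosing between $\tau=0$ and $\tau=T$, is asymptotically minimax as $\sigma^2T\to\infty$, and we determine $R_2$ up to an error $o(1/(\sigma^2T))$. For two drifts in $(0,\sigma^2)$ symmetric about $\sigma^2/2$ we also find the exact long-horizon trade-off between selling the bad stock and keeping the good one.

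**1. Introduction.** Suppose that an investor must dispose of a stock by time $T$ and will be judged against its highest price over $[0,T]$. She has been advised to sell the stock if it is bad and to keep it if it is good, but she has not been told which kind she owns. She can find out by watching the price, and over a long horizon she can find out almost with certainty. The purpose of this paper is to determine how much of the value of the advice she can recover in this way.

Let $Z$ be a geometric Brownian motion with drift $\mu$ and volatility $\sigma$, and set $M_t=\max_{0\le s\le t}Z_s$. The optimal prediction problems

$$V_1=\inf_{0\le\tau\le T}\mathsf E\Big(\frac{M_T}{Z_\tau}\Big),\qquad V_2=\sup_{0\le\tau\le T}\mathsf E\Big(\frac{Z_\tau}{M_T}\Big)\tag{1.1}$$

grew out of [7] and were solved by du Toit and Peskir [4]; see also Shiryaev, Xu and Zhou [15] for the second one. In the first problem one sells at once if $\mu\le0$, holds until $T$ if $\mu\ge\sigma^2$, and otherwise uses a boundary given by a nonlinear integral equation. In the second problem the rule is "bang–bang": one sells at once if $\mu\le\sigma^2/2$ and holds otherwise. Remark 2 of [4] observes that $\mu$ is hard to estimate and proposes, among other things, to implement this rule by a sequential test.

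We measure how far these results extend to an unknown drift by

$$R_1=\inf_\tau\sup_{\mu\in\mathbb R}\frac{\mathsf E(M_T/Z_\tau)}{V_1},\qquad R_2=\sup_\tau\inf_{\mu\in\mathbb R}\frac{\mathsf E(Z_\tau/M_T)}{V_2}.\tag{1.2}$$

The expectations and the values $V_1,V_2$ depend on $\mu$. The rule $\tau$ may use $\sigma$, $T$, independent randomization and the prices seen since time $0$, but not $\mu$.

In the infimum problem (Theorem 1) we show that

$$R_1\ge e^{\sigma^2T/2},\quad\text{with equality if and only if }\sigma^2T\ge\log4.\tag{1.3}$$

In the case of equality a fixed stop-loss order at $Z_0e^{-\sigma^2T/2}$ is minimax. Thus the minimax problem has an elementary solution, although its benchmark $V_1$ is only given implicitly when $0<\mu<\sigma^2$. Bounding the drift does not remove the exponential loss: if it is known that $|\mu|\le L\sigma^2$ with $L\ge1$, then the exact growth rate in $\sigma^2T$ is $L/(2L+1)$ (Corollary 1).

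In the supremum problem a coin toss between $\tau=0$ and $\tau=T$ gives $R_2\ge1/2$. We show (Theorem 3) that watching the price adds very little:

$$R_2=\frac12+\frac{\log(\sigma^2T)-\frac32\log\log(\sigma^2T)+1-\log(4\sqrt\pi)+o(1)}{2\sigma^2T}\quad\text{as }\sigma^2T\to\infty.\tag{1.4}$$

The difficulty persists when the drifts are well separated. Suppose that $\mu$ equals $\sigma^2(1-c)/2$ or $\sigma^2(1+c)/2$ for a known $c\in(0,1)$. As $T\to\infty$, the best pairs of fractions of $V_2$ that one rule can secure in these two cases form the curve (Theorem 2)

$$\big((1-z)(1-c^2z)^{1/c},\ ze^{c(1-z)}\big),\qquad 0\le z\le1.\tag{1.5}$$

For example, if $\mu$ is known to be $\sigma^2/4$ or $3\sigma^2/4$, then the fraction that can be guaranteed tends to about $0.513$. We do not determine $R_1$ when $\sigma^2T<\log4$, nor $R_2$ at a fixed horizon.

The results of [4] have been extended to convex rewards, random walks and Lévy processes [1, 2], to regime switching [10], and to default risk [11], in each case for a known model. The work closest to ours on unknown drift is that of Ekström and Lu [5] and Ekström and Vaicenavicius [6], who maximize the expected selling price under a prior on $\mu$. Rokhlin [14] treats selling near the maximum under a pathwise regret criterion. In discrete time, Kleer, van Leeuwaarden and Noordenbos [8] obtain sharp prophet inequalities for the positive part of a random walk with unknown step law, and Paindaveine [12] studies minimax rules for the last-success problem with unknown odds. We know of no earlier determination of the quantities in (1.2).

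**2. Formulation of the problem.** By scaling we take $\sigma=1$ and $Z_0=1$. The general statements follow on replacing $T$ by $\sigma^2T$ and $\mu$ by $\mu/\sigma^2$. Under $\mathsf P_\lambda$ the process $B=\log Z$ is a Brownian motion with drift $\lambda=\mu-1/2$. Put $S_t=\max_{s\le t}B_s$ and $X_t=S_t-B_t$. A *rule* is a stopping time $\tau\le T$ of the filtration $(\mathcal F_t)$ generated by $B$ and an independent uniform random variable. Set

$$C_\lambda(\tau)=\mathsf E_\lambda e^{S_T-B_\tau},\qquad F_\lambda(\tau)=\mathsf E_\lambda e^{B_\tau-S_T}.$$

Randomization does not help when $\lambda$ is known, so $V_1(\lambda)=\inf_\tau C_\lambda(\tau)$ and $V_2(\lambda)=\sup_\tau F_\lambda(\tau)$.

We collect some standard facts. For every rule $\tau$,

$$\frac{d\mathsf P_\lambda}{d\mathsf P_\nu}\Big|_{\mathcal F_\tau}=\exp\big((\lambda-\nu)B_\tau-(\lambda^2-\nu^2)\tau/2\big).\tag{2.1}$$

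The density of $(S_t,X_t)$ under $\mathsf P_\lambda$ is

$$\sqrt{\frac2\pi}\,\frac{s+x}{t^{3/2}}\exp\Big(-\frac{(s+x)^2}{2t}+\lambda(s-x)-\frac{\lambda^2t}2\Big),\qquad s,x>0.\tag{2.2}$$

Hence $X_t$ under $\mathsf P_\lambda$ has the law of $S_t$ under $\mathsf P_{-\lambda}$. Applying (2.1) at a first passage time gives

$$\mathsf P_{-\lambda}(S_t>s)=e^{-2\lambda s}\,\mathsf P_\lambda(S_t>s).\tag{2.3}$$

For $\lambda>0$ the variable $S_\infty$ is exponential with rate $2\lambda$ under $\mathsf P_{-\lambda}$. When all drifts are added to the same standard Brownian motion, $S_t$ increases and $X_t$ decreases with the drift. We refer to this as the *coupling*.

Define $v_t(\lambda)=\mathsf E_{-\lambda}e^{S_t}=\mathsf E_\lambda e^{X_t}$. This function increases in $t$, decreases in $\lambda$, and satisfies

$$\mathsf E_\lambda e^{S_t}=e^{(\lambda+1/2)t}v_t(\lambda+1),\qquad 1\le v_t(\lambda)\le\frac{2\lambda}{2\lambda-1}\ \text{ if }\lambda>\tfrac12.\tag{2.4}$$

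Theorems 2 and 3 of [4] state that

$$V_1(\pm\lambda)=C_\lambda(T)=C_{-\lambda}(0)=v_T(\lambda)\quad\text{for }\lambda\ge\tfrac12,\tag{2.5}$$

$$V_2(\pm\lambda)=F_\lambda(T)=F_{-\lambda}(0)\quad\text{for }\lambda\ge0.\tag{2.6}$$

**3. The infimum problem.** In this section $\mu=\lambda+1/2$, $K=e^{T/2}$ and $m=v_T(1/2)$. By (2.3) we have $m=1+\mathsf E_{1/2}S_T$, so that

$$1+\sqrt{2T/\pi}\le m\le1+\sqrt{2T/\pi}+T/2.\tag{3.1}$$

THEOREM 1. *For every $T>0$ we have $R_1\ge e^{T/2}$. Equality holds if and only if $T\ge\log4$, and then the infimum defining $R_1$ is attained at*

$$\tau_*=\inf\{t\ge0\mid B_t\le-T/2\}\wedge T.$$

PROOF. 1. *The lower bound.* We compare the stock drifts $\mu$ and $-\mu$, which correspond to $\lambda$ and $-\lambda-1$. Let $\tau$ be a rule and put $Y=Ke^{B_\tau}$. By (2.1), the density of $\mathsf P_\lambda$ with respect to $\mathsf P_{-\lambda-1}$ on $\mathcal F_\tau$ is $e^{2\mu B_\tau+\mu\tau}$. Therefore, for $A\in\mathcal F_\tau$,

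$$\mathsf E_\lambda(e^{B_T-B_\tau};A)=\mathsf E_\lambda(e^{\mu(T-\tau)};A)=\mathsf E_{-\lambda-1}(Y^{2\mu};A).\tag{3.2}$$

Let $\mu\ge1$. We have $C_\lambda(\tau)\ge\mathsf E_{-\lambda-1}Y^{2\mu}$ and $C_{-\lambda-1}(\tau)\ge K\,\mathsf E_{-\lambda-1}Y^{-1}$, so Jensen's inequality gives

$$C_{-\lambda-1}(\tau)\,C_\lambda(\tau)^{1/(2\mu)}\ge K.\tag{3.3}$$

Both $V_1(\lambda)$ and $V_1(-\lambda-1)$ tend to $1$ as $\mu\to\infty$, by (2.4) and (2.5). It follows that $R_1\ge K$.

2. *Equality forces $K\ge2$.* Suppose that $R_1=K$. For each large $\mu$ choose a rule $\tau$ whose cost is at most $K(1+\mu^{-2})V_1$ at every drift. Then $\limsup_{\mu\to\infty}C_\lambda(\tau)\le K$. Let $A=\{\tau\le T/2\}$. By (3.2) we have $\mathsf P_\lambda(A)\le e^{-\mu T/2}C_\lambda(\tau)\to0$ and

$$C_\lambda(\tau)\ge\mathsf P_\lambda(A^c)+\mathsf E_{-\lambda-1}(Y^{2\mu};A).\tag{3.4}$$

Let $\Lambda=\{\max_{T/2\le t\le T}Ke^{B_t}>1/2\}$. We claim that

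$$Y^{2\mu}I_A+2\mu\,e^{S_T}/Y\ge(1+2\mu-S_T)e^{S_T}-(1+2\mu)e^{S_T}I_\Lambda.\tag{3.5}$$

On $A$ the weighted arithmetic–geometric mean inequality bounds the left side below by $(1+2\mu)e^{S_T}e^{-S_T/(1+2\mu)}$, which suffices. On $A^c\cap\Lambda^c$ we have $Y\le1/2$, so the left side is at least $4\mu e^{S_T}$. On $\Lambda$ the right side is not positive. This proves (3.5).

The choice of $\tau$ gives $\mathsf E_{-\lambda-1}(e^{S_T}/Y)\le(1+\mu^{-2})\mathsf E_{-\lambda-1}e^{S_T}$. Hence

$$\mathsf E_{-\lambda-1}(Y^{2\mu};A)\ge\mathsf E_{-\lambda-1}\big((1-2/\mu-S_T)e^{S_T}\big)-(1+2\mu)\mathsf E_{-\lambda-1}(e^{S_T};\Lambda).$$

Here $S_T$ is dominated by an exponential variable of rate $2\mu+1$, so the first term on the right tends to $1$. The second tends to $0$ by the Cauchy–Schwarz inequality, since $\mathsf P_{-\lambda-1}(\Lambda)$ decays at least exponentially in $\mu$. Now (3.4) gives $K\ge2$, that is, $T\ge\log4$.

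3. *The stop-loss rule when $\lambda\le-1/2$.* From now on $K\ge2$, $\tau=\tau_*$ and $A=\{\tau<T\}$. We must show that $C_\lambda(\tau)\le KV_1(\lambda)$ for all $\lambda$. For $\lambda\le-1/2$ this follows from $e^{-B_\tau}\le K$ and (2.5).

4. *The stop-loss rule when $\lambda\ge1/2$.* By the strong Markov property,

$$C_\lambda(\tau)=v_T(\lambda)+\mathsf E_\lambda\big(D(T-\tau,X_\tau);A\big),\qquad D(t,x)=\mathsf E_\lambda\big(e^{x\vee S_t}(1-e^{-B_t})\big).\tag{3.6}$$

For $s,x\ge0$ we have $e^{x\vee s}(1-e^{-s})\le e^s+e^x-2e^{x/2}$. Indeed, this reads $(e^{x/2}-1)^2\ge0$ when $s\ge x$, and $e^s+e^{x-s}\ge2e^{x/2}$ when $s\le x$. Since $B_t\le S_t$, we obtain from (2.4) that

$$D(t,x)\le e^{\mu t}v_T(\lambda+1)+(e^x-2e^{x/2})\qquad\text{for }t\le T.\tag{3.7}$$

As $Y=1$ on $A$, identity (3.2) shows that the first term in (3.7) contributes at most $v_T(\lambda+1)$ to (3.6).

For the second term put $k=1\wedge\sqrt{e/K}$. On $A$ we have $e^{X_\tau}=Ke^{S_\tau}$, and the tangent inequality $2e^{s/2}\ge\sqrt e\,(1+s)$ yields

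$$e^{X_\tau}-2e^{X_\tau/2}\le K\big(e^{S_\tau}-k(1+S_\tau)\big).$$

The function $e^s-k(1+s)$ is nonnegative and increasing on $\mathbb R_+$. The density of $\mathsf P_\lambda$ with respect to $\mathsf P_{-\lambda}$ on $\mathcal F_\tau$ equals $K^{-2\lambda}\le1/K$ on $A$. The second term therefore contributes at most $v_T(\lambda)-k(1+\mathsf E_{-\lambda}S_T)$.

Applying (2.1) at the first passage time to $s$ gives $e^s\mathsf P_{-\lambda-1}(S_T>s)\le\mathsf P_{-\lambda}(S_T>s)$. Integrating over $s$, we find that $v_T(\lambda+1)\le1+\mathsf E_{-\lambda}S_T$. Altogether

$$C_\lambda(\tau)\le2v_T(\lambda)+(1-k)v_T(\lambda+1)\le(3-k)V_1(\lambda).$$

Finally $3-k\le K$. This holds for $2\le K\le e$ because $k=1$, for $e<K<3$ because $k>0.9$, and trivially for $K\ge3$.

5. *The benchmark when $|\lambda|<1/2$.* We show that $V_1(\lambda)\ge m$, using the coupling and the change of measure from (4.26) and (4.49) of [4]. These give

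$$\mathsf E_\lambda e^{x\vee S_t}\ge\mathsf E_{-1/2}e^{x\vee S_t}=\mathsf E_{1/2}e^{x\vee S_t-B_t}=:f(t,x),$$

and $f$ increases in $x$. Denote by $X^\lambda\ge X^{1/2}$ the coupled versions of $X$. For any rule $\eta$, two applications of the strong Markov property give

$$C_\lambda(\eta)\ge\mathsf Ef(T-\eta,X^\lambda_\eta)\ge\mathsf Ef(T-\eta,X^{1/2}_\eta)=\mathsf Ee^{X_T^{1/2}}=m.$$

6. *The stop-loss rule when $|\lambda|<1/2$.* We sharpen the bounds at $\lambda=\pm1/2$ and interpolate. Put $p=1-1/K\ge1/2$. Since $K-e^{-B_\tau}\ge0$ and $e^B$ is a $\mathsf P_{-1/2}$-martingale,

$$Km-C_{-1/2}(\tau)=\mathsf E_{-1/2}\big(e^{S_T}(K-e^{-B_\tau})\big)\ge\mathsf E_{-1/2}(Ke^{B_\tau}-1)=Kp.$$

For $\lambda=1/2$, the coupling and (2.4) give

$$D(t,x)=\mathsf E_{1/2}e^{x\vee S_t}-\mathsf E_{-1/2}e^{x\vee S_t}\le D(t,0)=e^tv_t(\tfrac32)-v_t(\tfrac12)\le\tfrac32(e^t-1).$$

Moreover $\mathsf P_{1/2}(A)=\mathsf P_{-1/2}(A)/K\ge1/(2K)$, because $A\supseteq\{B_T<-T/2\}$. Hence (3.2) and (3.6) imply

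$$C_{1/2}(\tau)\le m+\tfrac32\big(1-\tfrac1{2K}\big)=m+\tfrac34(1+p)\le m+\tfrac94p.$$

The function $\lambda\mapsto e^{\lambda^2T/2}C_\lambda(\tau)=\mathsf E_0e^{S_T-B_\tau+\lambda B_T}$ is log-convex by Hölder's inequality. For $0<\mu<1$ this means that

$$C_\lambda(\tau)\le K^{\mu(1-\mu)}\,C_{-1/2}(\tau)^{1-\mu}\,C_{1/2}(\tau)^\mu.\tag{3.8}$$

Inserting the two bounds and passing from the geometric to the arithmetic mean, we get

$$C_\lambda(\tau)\le K^{1-\mu^2}\big(m+p(\tfrac{13}4\mu-1)\big)\le K^{1-\mu^2}\big(m+\tfrac{169}{64}p\mu^2\big).$$

The ratio $(\log K)/p$ increases in $K$, so it is at least $2\log2>1.38$. Also $m>1.93$ by (3.1). Thus $m\log K>2.66p>\frac{169}{64}p$, and

$$C_\lambda(\tau)\le K^{1-\mu^2}m(1+\mu^2\log K)\le Km\le KV_1(\lambda).\qquad\square$$

COROLLARY 1. *Let $L\ge1$, and let $R_1^L$ be defined as $R_1$ with the supremum restricted to $|\mu|\le L$. With $a=LT/(2L+1)$ we have, for all $T>0$,*

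$$e^a/m\le R_1^L\le m(2+e^a).$$

*In particular $T^{-1}\log R_1^L\to L/(2L+1)$ as $T\to\infty$.*

PROOF. The lower bound follows from (3.3) with $\mu=L$, since both benchmarks are at most $m$.

For the upper bound let $\tau$ be the stop-loss rule at the level $B=-a$. For $\mu\le0$ its cost is at most $e^aV_1$. For $1\le\mu\le L$ use (3.6) and (3.7), dropping the term $-2e^{x/2}$. On $A$ we now have $Y^{2\mu}\le(Ke^{-a})^{2L}=e^a$, while $\mathsf E_\lambda(e^{X_\tau};A)\le e^{a-2\lambda a}v_T(\lambda)\le v_T(\lambda)$. The cost is therefore at most $(2+e^a)V_1$.

For $0<\mu<1$, inequality (3.8) then gives $C_\lambda(\tau)\le K^{\mu(1-\mu)}m(2+e^a)$. Under $\mathsf P_\lambda$ both $e^{(1-\mu)B_t}$ and $e^{-\mu B_t}$ have mean $e^{\mu(1-\mu)t/2}$. Since $S_T\ge(1-\mu)B_T$, optional sampling shows that every rule $\eta$ satisfies

$$C_\lambda(\eta)\ge\mathsf E_\lambda e^{(1-\mu)(B_T-B_\eta)-\mu B_\eta}=K^{\mu(1-\mu)}.$$

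This proves the upper bound, and the limit follows from (3.1). $\square$

**4. The supremum problem.** We call $Q_\lambda(\tau)=F_\lambda(\tau)/V_2(\lambda)$ the *efficiency* of $\tau$. For $\lambda>0$ put

$$W(\lambda)=F_\lambda(0)=F_{-\lambda}(T),\qquad\omega(\lambda)=W(\lambda)/V_2(\lambda).$$

Thus $\omega\le1$ is the efficiency of the wrong bang–bang action. It decreases in $\lambda$ by the coupling, and it tends to $0$ as $T\to\infty$ for fixed $\lambda$. With time $t$ remaining and drawdown $X=x$, the expected rewards for selling and for holding are

$$G_\lambda(t,x)=\mathsf E_\lambda e^{-x\vee S_t},\qquad J_\lambda(t,x)=\mathsf E_\lambda e^{B_t-x\vee S_t}.$$

For $\lambda>0$ and $c=2\lambda$ we also set

$$j_\lambda=\frac c{1+c},\qquad g_\lambda(x)=e^{-x}\Big(1+\frac{1-e^{-cx}}c\Big)=\frac1{j_\lambda}\int_x^\infty e^{-s}(1-e^{-cs})\,ds.$$

Note that $0<g_\lambda\le g_\lambda(0)=1$. By (2.3),

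$$G_{-\lambda}(t,x)-G_\lambda(t,x)=\int_x^\infty e^{-s}(1-e^{-cs})\,\mathsf P_\lambda(S_t>s)\,ds.\tag{4.1}$$

Taking $x=0$ and noting that $j_\lambda=\mathsf E_{-\lambda}e^{-S_\infty}$, we obtain

$$j_\lambda\le V_2(\lambda)\le j_\lambda+W(\lambda).\tag{4.2}$$

The first lemma reduces every finite horizon to the infinite one. When time is limited, the benefit of selling a bad stock shrinks at least as much as the harm of selling a good one.

LEMMA 1. *Let $0<\lambda<1/2$. For all $t,x\ge0$ there is $q=q(t,x)\in[0,1]$ such that*

$$(G_{-\lambda}-J_{-\lambda})(t,x)\le q\,j_\lambda g_\lambda(x),\qquad(J_\lambda-G_\lambda)(t,x)\ge q\,j_\lambda.$$

PROOF. For $t=0$ take $q=0$. Let $t>0$. We begin with the calculation (4.29)–(4.40) of [4], written as an identity. For any $\nu\in\mathbb R$ the functions $e^xJ_\nu(t,x)$ and $e^xG_{-\nu}(t,x)$ agree at $x=0$. Their derivatives are $e^x\mathsf E_\nu(e^{-X_t};S_t>x)$ and $e^x\mathsf E_{-\nu}(e^{-S_t};S_t>x)$. Shifting the first variable in (2.2) by $x$ and then exchanging the two variables shows that the former is $e^{(1+2\nu)x}$ times the latter. Hence

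$$(J_\nu-G_{-\nu})(t,x)=\int_0^xe^{y-x}\big(e^{(1+2\nu)y}-1\big)\,\mathsf E_{-\nu}(e^{-S_t};S_t>y)\,dy.\tag{4.3}$$

Let $p(s)=\mathsf P_\lambda(S_t>s)$, and let $q$ be the average of $p$ on $(x,\infty)$ with weight $e^{-s}(1-e^{-cs})$. Then (4.1) says that $G_{-\lambda}-G_\lambda=qj_\lambda g_\lambda(x)$. Taking $\nu=-\lambda$ in (4.3) gives $J_{-\lambda}\ge G_\lambda$, which is (4.56) of [4]. The first inequality follows.

Since $p$ decreases, (2.3) shows that the density of $S_t$ under $\mathsf P_{-\lambda}$ is at least $ce^{-cs}p(s)$. Thus, for $y\le x$,

$$\mathsf E_{-\lambda}(e^{-S_t};S_t>y)\ge c\int_y^\infty e^{-(1+c)s}p(s)\,ds\ge qj_\lambda e^{-(1+c)y}.$$

For the last step, note that the weight defining $q$ is $e^{-(1+c)s}$ multiplied by the increasing function $(e^{cs}-1)I(s>x)$. Such a factor can only lower the average of the decreasing function $p$. Now (4.3) with $\nu=\lambda$ gives

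$$J_\lambda-G_{-\lambda}\ge qj_\lambda\int_0^xe^{y-x}\big(1-e^{-(1+c)y}\big)\,dy=qj_\lambda(1-g_\lambda(x)).$$

Adding $G_{-\lambda}-G_\lambda=qj_\lambda g_\lambda(x)$ proves the second inequality. $\square$

The extremal rules are trailing stops that are cancelled once the price has risen far enough. Let $s_*>0$, let $b:[0,s_*]\to(0,\infty)$ be a $C^1$ function with $b'\ge1$, and put $b_*=b(s_*)$. Define

$$\zeta=\inf\{t\ge0\mid S_t=s_*\text{ or }X_t=b(S_t)\},\qquad H=\{S_\zeta=s_*\}.$$

Let $\tau^b$ equal $\zeta\wedge T$ on $H^c$ and $T$ on $H$. The classical formula for the maximum at a drawdown time [3, 9] states that, for $\nu\ne0$ and $0\le s\le s_*$,

$$u_\nu(s):=\mathsf P_\nu(S_\zeta\ge s)=\exp\Big(-\int_0^s\frac{2\nu}{e^{2\nu b(r)}-1}\,dr\Big).\tag{4.4}$$

This increases in $\nu$. Put $\varepsilon_T=\sup_\nu\mathsf P_\nu(\zeta\ge T)$. Since $B$ stays in $[-b_*,s_*]$ until $\zeta$, we have $\varepsilon_T\le(b_*+s_*)/\sqrt T$.

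LEMMA 2. *For all $\nu>0$,*

$$Q_\nu(\tau^b)\ge\mathsf P_\nu(H)+\omega(\nu)\big(\mathsf P_\nu(H^c)-b_*\big)-\varepsilon_T,$$

$$Q_{-\nu}(\tau^b)\ge\gamma(\nu)+\omega(\nu)\big(\mathsf P_{-\nu}(H)-b_*\big)-\varepsilon_T,$$

*where $\gamma(\nu)=\mathsf E_{-\nu}(g_\nu(X_\zeta);H^c)$. The function $\gamma$ is increasing, and*

$$\gamma(\nu)=e^{-b(0)}-e^{-b_*}u_{-\nu}(s_*)-\int_0^{s_*}e^{-b}(b'-1)\,u_{-\nu}\,ds.\tag{4.5}$$

PROOF. Write $V=V_2(\nu)$ and $W=W(\nu)$, and condition on $\mathcal F_\zeta$ on the event $\{\zeta<T\}$. On $H$ we have $X_\zeta=0$, and $J_{\pm\nu}(t,0)=\mathsf E_{\mp\nu}e^{-S_t}$ decreases in $t$. The conditional reward is therefore at least $V$ under $\mathsf P_\nu$ and at least $W$ under $\mathsf P_{-\nu}$.

On $H^c$ the conditional reward is at least $G_{\pm\nu}(T,x)$ with $x=X_\zeta\le b_*$. Clearly $G_\nu(T,x)\ge(1-x)W$. By (2.3) and Markov's inequality, $\mathsf P_{-\nu}(S_T\le s)\le1-e^{-2\nu s}+e^sW$. Using (4.2) we get

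$$G_{-\nu}(T,x)=V-\int_0^xe^{-s}\,\mathsf P_{-\nu}(S_T\le s)\,ds\ge V-j_\nu(1-g_\nu(x))-xW\ge Vg_\nu(x)-xW.$$

All these lower bounds are at most $V$, so the event $\{\zeta\ge T\}$ costs at most $V\varepsilon_T$. This proves both inequalities.

By (4.4), with $u=u_{-\nu}$, we have $\gamma(\nu)=\int_0^{s_*}g_\nu(b)(-u')\,ds=\int_0^{s_*}e^{-b}(u-u')\,ds$. Integration by parts gives (4.5). Its right side increases in $\nu$ because $b'\ge1$ and $u_{-\nu}$ decreases in $\nu$. $\square$

For $c=2\lambda\in(0,1)$ and $z\in[0,1]$ define

$$\alpha(z)=(1-z)(1-c^2z)^{1/c},\qquad\beta(z)=ze^{c(1-z)},\qquad w(z)=(1+c)(1-c^2z)^{1/c-1}e^{-c(1-z)}.$$

Differentiation gives

$$\beta'=(1-cz)e^{c(1-z)}>0,\qquad\alpha'=-w\beta',\qquad\frac{w'}w=\frac{c^2(1-cz)}{1-c^2z}>0.\tag{4.6}$$

Thus $\alpha$ falls from $1$ to $0$ while $\beta$ rises from $0$ to $1$. Let $\rho(\lambda)$ be their common value at the point where they cross.

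THEOREM 2. *Let $0<\lambda<1/2$ and $0<z<1$.*

(i) *For every $T>0$ and every rule $\tau$,*

$$Q_{-\lambda}(\tau)+w(z)Q_\lambda(\tau)\le\alpha(z)+w(z)\beta(z)+\omega(\lambda).\tag{4.7}$$

(ii) *There are $s_*$ and $b$, given in (4.10) and independent of $T$, such that*

$$\liminf_{T\to\infty}\inf_{\nu\ge\lambda}Q_{-\nu}(\tau^b)\ge\alpha(z),\qquad\liminf_{T\to\infty}\inf_{\nu\ge\lambda}Q_\nu(\tau^b)\ge\beta(z).$$

(iii) *Both $\sup_\tau\min_{|\nu|=\lambda}Q_\nu(\tau)$ and $\sup_\tau\inf_{|\nu|\ge\lambda}Q_\nu(\tau)$ converge to $\rho(\lambda)$ as $T\to\infty$.*

PROOF. 1. *Removing the horizon.* Let $N_t=w(z)e^{cB_t}$, which is a $\mathsf P_{-\lambda}$-martingale, and let $\bar N_t=w(z)e^{cS_t}$ be its running maximum. Evaluating $G$ and $J$ at $(T-\tau,X_\tau)$, we see from (2.1) and Lemma 1 that

$$\begin{aligned}F_{-\lambda}(\tau)-W(\lambda)+w(z)\big(F_\lambda(\tau)-V_2(\lambda)\big)&=\mathsf E_{-\lambda}\big(G_{-\lambda}-J_{-\lambda}-N_\tau(J_\lambda-G_\lambda)\big)\\&\le j_\lambda\,\mathsf E_{-\lambda}\big(g_\lambda(X_\tau)-N_\tau\big)^+.\end{aligned}\tag{4.8}$$

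Maximizing the last expectation is a stopping problem for a maximum process, of the kind studied in [13]. We bound it by an Azéma–Yor martingale [3].

2. *Tangent lines.* We have $g_\lambda(x)=h(e^{-cx})$, where $h(r)=r^{1/c}(1+(1-r)/c)$. For $y\in[0,1]$ put $r_y=1-c^2y$. Since $h'(r)=(1+c)c^{-2}r^{1/c-1}(1-r)$, we find that

$$h'(r_y)=w(y)\beta(y),\qquad h(r_y)-r_yh'(r_y)=\alpha(y).\tag{4.9}$$

The function $h$ is convex on $[0,1-c]$ and concave on $[1-c,1]$, and $r_y$ lies in the latter interval. The tangent at $r_y$ therefore dominates $h$ on $[1-c,1]$. It also does so at $0$, because $\alpha(y)\ge0$, and hence on $[0,1-c]$. Thus

$$h(r)\le\alpha(y)+w(y)\beta(y)\,r\qquad\text{for all }r,y\in[0,1].$$

3. *A dominating martingale.* For $n>0$ set

$$\Gamma(n)=\max_{0\le y\le1}\big(\alpha(y)-n(1-\beta(y))\big).$$

Taking $y=1$ shows that $\Gamma\ge0$. By (4.6), the expression being maximized has derivative $\beta'(y)(n-w(y))$. The maximizer $y(n)$ is therefore unique and continuous in $n$. It satisfies $y(w(z))=z$, and $n\ge w(y(n))$ unless $y(n)=0$. In particular $\Gamma$ is $C^1$ with $\Gamma'(n)=\beta(y(n))-1\in[-1,0]$.

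The Azéma–Yor formula, valid for every $C^1$ function $\Gamma$, reads

$$U_t:=\Gamma(\bar N_t)+(N_t-\bar N_t)\Gamma'(\bar N_t)=\Gamma(N_0)+\int_0^t\Gamma'(\bar N_s)\,dN_s.$$

Since $\Gamma'$ is bounded, $U$ is a $\mathsf P_{-\lambda}$-martingale, and $U_t\ge\Gamma(\bar N_t)\ge0$. Put $y=y(\bar N_t)$ and $r=N_t/\bar N_t=e^{-cX_t}$. Using $\beta(0)=0$ when $y=0$, we get

$$U_t+N_t=\alpha(y)+\bar N_t\beta(y)\,r\ge\alpha(y)+w(y)\beta(y)\,r\ge h(r)=g_\lambda(X_t).$$

The last expectation in (4.8) is thus at most $U_0=\alpha(z)-w(z)(1-\beta(z))$. Dividing (4.8) by $V_2(\lambda)\ge j_\lambda$ proves (i).

4. *Attainment.* For $y\in[z,1]$ define

$$s(y)=\frac1c\log\frac{w(y)}{w(z)},\qquad b(s(y))=-\frac1c\log(1-c^2y),\qquad s_*=s(1).\tag{4.10}$$

By (4.6) we have $s'(y)=c(1-cy)/r_y$, so $b'(s(y))=1/(1-cy)\ge1$. Furthermore

$$\frac{c\,s'(y)}{e^{cb(s(y))}-1}=\frac{1-cy}y=\frac{\beta'(y)}{\beta(y)}.$$

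Hence (4.4) gives $u_\lambda(s(y))=\beta(z)/\beta(y)$, and in particular $\mathsf P_\lambda(H)=\beta(z)$. It also gives $u_{-\lambda}(s)=e^{-cs}u_\lambda(s)$, so that $u_{-\lambda}(s(y))=\kappa(z)/\kappa(y)$ with $\kappa=w\beta$.

By (4.9) we have $\alpha'=-r_y\kappa'$, and therefore $(\alpha/\kappa)'=h(r_y)(1/\kappa)'$. It follows that

$$\gamma(\lambda)=-\kappa(z)\int_z^1h(r_y)\,(1/\kappa)'(y)\,dy=\alpha(z).$$

Both $\mathsf P_\nu(H)$ and $\gamma(\nu)$ increase in $\nu$. Since $\varepsilon_T\to0$ and $\omega(\nu)\le\omega(\lambda)\to0$ for $\nu\ge\lambda$, Lemma 2 proves (ii). Choosing $z$ with $\alpha(z)=\beta(z)$ in (i) and (ii) gives (iii). $\square$

REMARK 1 (*Sequential testing*). Letting $z\uparrow1$ in (4.7) and using $w(1)<2$, we get

$$Q_{-\lambda}(\tau)\le2\big(1-Q_\lambda(\tau)\big)+\omega(\lambda)\qquad\text{for }0<\lambda<\tfrac12.$$

So any procedure whose efficiency for the good stock tends to $1$ as $T\to\infty$ has efficiency tending to $0$ for the bad one. The reason can be read from the likelihood ratio $e^{2\lambda B_t}$. The data favor the bad stock only after its price has fallen, and the reward has then fallen with it.

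We now return to all drifts. Since (4.7) holds at every horizon, we may let $\lambda$ depend on $T$.

THEOREM 3. *As $T\to\infty$,*

$$R_2=\frac12+\frac{\log T-\frac32\log\log T+1-\log(4\sqrt\pi)+o(1)}{2T}.$$

PROOF. Let $\varphi$ be the standard normal density. Define $\ell_*>0$ by $\varphi(\ell_*)/\ell_*^3=1/T$, and put $\delta=\ell_*/\sqrt T$. Then

$$\ell_*^2/2=\log T-\tfrac32\log\log T-\log(4\sqrt\pi)+o(1)$$

and $\delta^3=o(1/T)$. It is therefore enough to show that

$$R_2=\frac12+\frac{\delta^2}4+\frac{1+o(1)}{2T}.\tag{4.11}$$

1. *The wrong action.* Let $\nu=\ell/\sqrt T$ with $\sqrt{\log T}\le\ell\le2\sqrt{\log T}$. Substituting $x=y/\nu$ in (2.2) gives

$$W(\nu)=\frac{2\nu\varphi(\ell)}{\ell^3}\int_0^\infty\!\!\int_0^\infty(\nu s+y)\exp\Big(-\frac{(\nu s+y)^2}{2\ell^2}-(1-\nu)s-y\Big)\,ds\,dy.$$

The integral tends to $1$ by dominated convergence, and then $V_2(\nu)\sim2\nu$ by (4.2). Uniformly in this range of $\ell$, we thus have

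$$\omega(\ell/\sqrt T)=(1+o(1))\,\varphi(\ell)/\ell^3.\tag{4.12}$$

2. *No rule does better.* Apply (4.7) with $\lambda=\delta$ and $z=1/2$. Here

$$\alpha=\tfrac12e^{-\delta}+O(\delta^3),\qquad\beta=\tfrac12e^\delta,\qquad w=1+O(\delta^2),\qquad\omega(\delta)=\frac{1+o(1)}T.$$

Consequently

$$R_2\le\frac{\alpha+w\beta+\omega(\delta)}{1+w}=\frac12\cosh\delta+\frac{1+o(1)}{2T},$$

which is the upper bound in (4.11).

3. *A very short test.* Take $s_*=\delta$ and $b(s)=\delta+s$. Then $\zeta$ is the exit time of $B$ from $(-\delta,\delta)$, and $\tau^b$ sells if the exit is at $-\delta$ and holds otherwise. An increment of $B$ over unit time falls in a given interval of length $2\delta$ with probability less than $\delta$. Hence $\varepsilon_T\le\delta^3$ for $T\ge3$.

For $\nu>0$ put $\theta=\tanh(\nu\delta)$ and $\omega=\omega(\nu)$. Then $\mathsf P_{\pm\nu}(H)=(1\pm\theta)/2$, and (4.5) gives

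$$\gamma(\nu)=\tfrac12-\tfrac12(1-e^{-\delta})^2+\tfrac12e^{-2\delta}\theta\ge\tfrac12(1-\delta^2+\theta)-\delta\theta.$$

Let $\Psi=\theta+\omega-\theta\omega$, so that $\Psi\ge\theta\vee\omega$. Lemma 2 yields

$$Q_\nu(\tau^b)\ge\tfrac12+(\tfrac12-3\delta)\Psi-\delta^3,\qquad Q_{-\nu}(\tau^b)\ge\tfrac12-\tfrac12\delta^2+(\tfrac12-3\delta)\Psi-\delta^3.\tag{4.13}$$

4. *The worst drift.* We claim that

$$\inf_{\nu>0}\Psi\ge\delta^2+\frac{1+o(1)}T.\tag{4.14}$$

Since $\ell_*\ge1$ for large $T$, only those $\nu$ with $\Psi\le2\delta^2$ matter. For these we have $\Psi=\nu\delta+\omega+O(\delta^4)$. Write $\nu=\ell/\sqrt T$ and $\xi=\ell_*(\ell-\ell_*)$, so that $T(\nu\delta-\delta^2)=\xi$. It remains to show that $\xi+T\omega\ge1+o(1)$ uniformly in $\ell$.

This is clear if $\xi\ge1$. If $\ell\le\sqrt{\log T}$, then $T\omega\ge T^{1/2+o(1)}$ by monotonicity and (4.12), while $\xi\ge-\ell_*^2$. In the remaining range (4.12) gives

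$$T\omega=(1+o(1))\Big(\frac{\ell_*}\ell\Big)^3\exp\Big(-\xi\,\frac{\ell+\ell_*}{2\ell_*}\Big).$$

For $\xi\le-6$ and large $T$ this is at least $\frac12e^{-\xi/2}\ge1-\xi$. For $-6\le\xi\le1$ it equals $e^{-\xi}+o(1)\ge1-\xi+o(1)$. This proves (4.14).

5. *Balancing the two signs.* By (4.13) and (4.14), uniformly in $\nu>0$,

$$Q_\nu(\tau^b)\ge\frac12+\frac{\delta^2}2+\frac{1+o(1)}{2T},\qquad Q_{-\nu}(\tau^b)\ge\frac12+\frac{1+o(1)}{2T}.$$

Now sell at once with probability $\delta^2/2$, and use $\tau^b$ otherwise. Selling at once has efficiency $1$ at negative drifts and nonnegative efficiency at positive ones. The mixed rule therefore has efficiency at least $\frac12+\frac14\delta^2+\frac{1+o(1)}{2T}$ at every nonzero drift, and at drift $0$ by continuity. This is the lower bound in (4.11). $\square$

REMARK 2 (*The two formulations*). With a known drift the two problems in (1.1) prescribe different actions only when $0<\mu<\sigma^2$. With an unknown drift and a long horizon they separate much further. In the infimum problem a premature sale is so costly that the minimax investor tolerates a fall by the factor $e^{-\sigma^2T/2}$ before selling. In the supremum problem the rule of Theorem 3 makes its final decision once the log-price has moved by about $\sqrt{2\log(\sigma^2T)/(\sigma^2T)}$, an amount that shrinks as the horizon grows.
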